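\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\bX}{\bar{\mathcal X}}
\newcommand{\bY}{\bar{\mathcal Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\setlist[enumerate]{label=(\roman*),leftmargin=2em,itemsep=2pt,topsep=3pt}
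\allowdisplaybreaks[2]

\title{The Oracle Complexity of Composite Minimax Optimization\\
with a Nonconvex Proximable Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle\vspace{-2em}

\begin{abstract}
Ke, Mei, and Zhang showed that an $\epsilon$-stationary point of a composite nonconvex--concave minimax problem with a bounded dual domain can be found with $O(\epsilon^{-5/2})$ gradient and proximal evaluations when both proximable terms are convex. In composite minimization, convexity of the proximable term can be dropped without changing the rate. We show that this is false for minimax problems. We determine the loss for deterministic methods in high dimension that access the proximable terms through their proximal operators, with stationarity measured by the limiting subdifferential. If the primal proximable term may be nonconvex, and the coupling function is smooth and concave in the dual variable over the convex hull of the primal domain, the worst-case complexity is $\Theta(\epsilon^{-7/2})$. If these two properties hold at every primal point, feasible or not, it is $\Theta(\epsilon^{-3})$. The latter rate is attained by a single-loop method with a very long primal extrapolation. For small $\epsilon$, the bounds also match in the smoothness constant, the dual radius, and the initial gap. Both lower bounds hold for indicator functions with exact global projections.
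\end{abstract}

\noindent\textbf{Keywords:} Minimax optimization, nonconvex constraints, lower complexity bounds, proximal operators, first-order methods.\\

\noindent\textbf{Mathematics Subject Classification:} 90C47, 90C26, 90C60, 65K05.

\section{Introduction}
We study the oracle complexity of
\begin{equation}\label{eq:prob}
\min_x\max_y\{H(x,y):=h(x,y)+p(x)-q(y)\}
\end{equation}
when the proximable function $p$ is not required to be convex. Write $\cX:=\dom p\subseteq\R^{d_x}$ and $\cY:=\dom q\subseteq\R^{d_y}$, and let $(x^0,y^0)\in\cX\times\cY$ be a given initial point. Our standing hypotheses are the following.

\begin{assumption}\label{ass:basic}
\begin{enumerate}
\item $p$ is proper, closed, and bounded below by an affine function, and $q$ is proper, closed, and convex. Both proximal operators are available.
\item $\norm y\le D$ for all $y\in\cY$.
\item $h$ is continuously differentiable on $\R^{d_x+d_y}$. With $\mathcal C=\conv\cX$, it is $L$-smooth on $\mathcal C\times\cY$, and $h(x,\cdot)$ is concave on $\cY$ for every $x\in\mathcal C$.
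\item $\max_yH(x^0,y)-H^*\le\Delta$, where $H^*=\inf_x\max_yH(x,y)$.
\end{enumerate}
\end{assumption}

Some of our results concern the following smaller class.

\begin{assumption}\label{ass:global}
Assumption~\ref{ass:basic}(iii) holds with $\mathcal C=\R^{d_x}$.
\end{assumption}

A nonconvex $p$ models sparsity, rank, and integrality constraints, which often admit exact projections. Both hypotheses on $h$ occur in applications. In robust learning with adversarial sample weights, $h$ is linear in $y$, so it is concave in $y$ at every $x$. In kernel learning~\cite{lanckriet}, the coupling contains $-\frac12\sum_ix_i\ip y{K_iy}$ with positive semidefinite matrices $K_i$. It is concave in $y$ for nonnegative weights $x$, but in general not for all $x$.

The complexity of finding a point that satisfies the first-order conditions in both variables up to $\epsilon$ is well understood for convex $p$. Bounds of order $\epsilon^{-5/2}$, with logarithmic factors or with a stronger oracle, were obtained in~\cite{lin,ostrovskii,kong}. Ke, Mei, and Zhang~\cite{kmz} proved a bound with leading term $O(L^{3/2}D^{1/2}\Delta\epsilon^{-5/2})$ for general convex $p$ and $q$. Pan, Zheng, and Li~\cite{pzl} obtained the same rate for convex constraints, together with a matching lower bound for all deterministic methods. Zhang, Xu, and So~\cite{zxs} gave a single-loop method and a matching lower bound for zero-respecting methods. Thus the rate in~\cite{kmz} cannot be improved, and it remains to ask on how large a class it holds. The $\Omega(\epsilon^{-3})$ bounds in~\cite{pzl,zxs,wgy} do not answer this question, since they concern a different criterion, namely stationarity of the Moreau envelope of $\max_yH(\cdot,y)$.

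Convexity of $p$ is the natural hypothesis to remove. Without the dual variable it is unnecessary: the proximal gradient method has a sufficient decrease property for nonconvex $p$~\cite{abs}, and hence keeps its $O(\epsilon^{-2})$ rate. Descent-ascent methods with a nonconvex $p$ have been analyzed under strong concavity in~\cite{czxl,ct}. When a regularized inner maximization can be solved exactly, smoothing~\cite{nesterov-smooth} leads to $O(\epsilon^{-3})$ iterations; see~\cite{bw} for a result of this type. The method in~\cite{kmz}, however, solves strongly convex--strongly concave subproblems, and for a nonconvex domain $\cX$ no quadratic term produces such subproblems. We are not aware of an earlier lower bound beyond $\Omega(\epsilon^{-5/2})$ for this setting.

We show that the obstruction is intrinsic, and we determine its size. For deterministic methods, unrestricted dimension, and $\epsilon\le10^{-10}\min\{LD,\Delta/D\}$, our results are as follows.
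\begin{itemize}
\item Under Assumption~\ref{ass:basic}, the worst-case complexity is $\Theta(L^{5/2}D^{3/2}\Delta\epsilon^{-7/2})$. Dropping the convexity of $p$ therefore costs a factor of order $LD/\epsilon$. The plain scheme that alternates one proximal gradient step in $x$ with an accelerated inner solve in $y$ becomes optimal.
\item Under Assumptions~\ref{ass:basic} and~\ref{ass:global}, the worst-case complexity is $\Theta(L^2D\Delta\epsilon^{-3})$. The lower bound holds for quadratic $h$, and the upper bound needs no inner maximization. In particular, hypotheses on $h$ at infeasible points change the optimal exponent.
\end{itemize}

Subsection~\ref{sec:notation} fixes the stationarity criterion and the oracle model. Section~\ref{sec:lower} states the lower bounds and describes the hard instances. Section~\ref{sec:upper} gives two methods that attain these bounds. All proofs are collected in Section~\ref{sec:proofs}.

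\subsection{Notation and preliminaries}\label{sec:notation}
All norms are Euclidean, $a_+=\max\{a,0\}$, and $\mathbf 1\{\cdot\}$ equals one if its argument is true and zero otherwise. A function is $L$-smooth on a set if its gradient is $L$-Lipschitz there. For a proper closed function $g$, the regular subdifferential $\widehat\partial g(x)$ consists of all $v$ with $g(x')\ge g(x)+\ip v{x'-x}+o(\norm{x'-x})$. The limiting subdifferential $\partial g(x)$ consists of all limits of $v^k\in\widehat\partial g(x^k)$ with $x^k\to x$ and $g(x^k)\to g(x)$. Both agree with the usual subdifferential when $g$ is convex~\cite{rw}. For the indicator function of a closed set $S$, they are the normal cones $\widehat\cN_S(x)$ and $\cN_S(x)$.

For $\gamma>0$, let $\prox_{\gamma g}(v)$ be the set of minimizers of $g+\norm{\cdot-v}^2/(2\gamma)$. If $x\in\cX$ and $x^+\in\prox_{\tau p}(x-\tau v)$, then comparison with $x$ and Fermat's rule give
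\begin{equation}\label{eq:prox}
p(x^+)+\ip v{x^+-x}+\frac{\norm{x^+-x}^2}{2\tau}\le p(x),\qquad -v-\frac{x^+-x}\tau\in\widehat\partial p(x^+)\subseteq\partial p(x^+).
\end{equation}

\begin{definition}\label{def:stat}
A pair $(x,y)\in\cX\times\cY$ is an $\epsilon$-stationary point of~\eqref{eq:prob} if
\[
\dist(0,\nabla_xh(x,y)+\partial p(x))\le\epsilon\quad\text{and}\quad\dist(0,\nabla_yh(x,y)-\partial q(y))\le\epsilon .
\]
\end{definition}

For convex $p$, this is the criterion used in~\cite{kmz}.

\begin{definition}\label{def:method}
A deterministic first-order method receives $d_x,d_y,L,D,\Delta,\epsilon$, and $(x^0,y^0)$. Each of its calls evaluates either $(h,\nabla h)$ at an arbitrary point, or one of the sets $\prox_{\gamma p}(v)$ and $\prox_{\gamma q}(v)$ for arbitrary $\gamma>0$ and $v$. Each call, and the final output, is a function of the input and the previous answers.
\end{definition}

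The methods of Section~\ref{sec:upper} use only one element of each proximal set and no values of $h$.

\section{Lower bounds for problems with a nonconvex proximable term}\label{sec:lower}

\subsection{Statement of the lower bounds}
Our main result is stated next and is proved in Subsection~\ref{sec:proof-lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $L,D,\Delta>0$, $0<\epsilon\le10^{-10}\min\{LD,\Delta/D\}$, and $J\in\mathbb N$. In each statement below, the dimensions depend only on these data, $(x^0,y^0)=0$, $p$ is the indicator function of a compact set, and $q$ is the indicator function of a Euclidean ball.
\begin{enumerate}
\item For every deterministic first-order method, there is an instance satisfying Assumption~\ref{ass:basic} on which the method does not output an $\epsilon$-stationary point within
\[
c\,L^{5/2}D^{3/2}\Delta\,\epsilon^{-7/2}
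\]
evaluations of $(h,\nabla h)$ and $J$ proximal evaluations.
\item For every deterministic first-order method, there is an instance with quadratic $h$ satisfying Assumptions~\ref{ass:basic} and~\ref{ass:global} on which the method does not output an $\epsilon$-stationary point within $c\,L^2D\Delta\,\epsilon^{-3}$ evaluations of $(h,\nabla h)$ and $J$ proximal evaluations.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Since $J$ is arbitrary, no dimension-independent number of proximal evaluations can reduce the number of gradient evaluations below these bounds.
\item The hard set $\cX$ depends on $\epsilon$ and is known to the method only through the oracle. The theorem makes no claim about a particular fixed set, such as the set of sparse vectors, or about randomized methods.
\item If $p+\varrho\norm\cdot^2/2$ is convex for a fixed $\varrho$, the quadratic can be added to $p$ and subtracted from $h$. This returns to the convex case, with $L+\varrho$ in place of $L$.
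\end{enumerate}
\end{remark}

\subsection{The hard instances}\label{sec:instance}
We describe the instances before scaling and rotation. Fix $n,M\in\mathbb N$ and set
\[
N=n^2,\qquad T=N^2,\qquad R=2500N,\qquad\ell=20R^{3/2},\qquad\sigma=1/36 .
\]
An instance consists of $M$ batches of $T$ stages. The final scaling allows curvature of order $1/N$ in $x$, order $N$ in $y$, and order one between $x$ and $y$. It turns the tolerance $\epsilon$ into $1/32$ for $x$ and $N/32$ for $y$.

\paragraph{The stage function.}
A stage is described by a function $K(s,w)$ of $s\in\R$ and $w=(w^0,\ldots,w^d)\in\R^{d+1}$. We write $\beta=w^d$. For Theorem~\ref{thm:lower}(i), take $d=n$, put $\alpha=v_0=w^0$, $v_l=\sqrt n\,w^l$ for $0<l<n$, and $v_n=\beta$, and define
\begin{equation}\label{eq:K1}
K(s,w)=\frac{s^2}2+\frac12(s-\alpha+\beta)_+^2-\Bigl(s-\alpha+\frac\beta2\Bigr)_+^2-\frac n2\sum_{l=1}^n(v_l-v_{l-1})^2-\frac\sigma2\norm w^2 .
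\end{equation}
For Theorem~\ref{thm:lower}(ii), take $d=0$ and
\begin{equation}\label{eq:K2}
K(s,w)=\frac12s\beta-\frac\sigma2\beta^2 .
\end{equation}
The rest of the construction is the same in both cases.

\paragraph{Lifting to a curve.}
The function~\eqref{eq:K1} has too much curvature in $s$, so we move its dependence on $s$ into the feasible set. Define $\Gamma:[0,R]\to\R^R$ and $G:\R^{d+1}\to\R^R$ by
\[
\Gamma_k(s)=(k+1)\min\{(s-k+1)_+,1\},\qquad G_k(w)=\frac{K(k,w)-K(k-1,w)}{k+1},\qquad1\le k\le R .
\]
Then
\[
\widehat K(s,w):=K(0,w)+\ip{\Gamma(s)}{G(w)}
\]
is the piecewise affine interpolant of $K(\cdot,w)$ at the integers $0,\ldots,R$.

\paragraph{The coupling function.}
For $1\le i\le M$ and $1\le j\le T$, let $X_{ij}\in\R^R$ and $w_{ij}\in\R^{d+1}$. The variables are
\[
x=\bigl(\zeta,\chi,(X_{ij}),(u_i),(z_i),x_{\rm pad}\bigr),\qquad y=\bigl(\eta,(w_{ij}),y_{\rm pad}\bigr),
\]
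where $\zeta,\chi,u_i,z_i,\eta$ are scalars. The padding vectors $x_{\rm pad}$ and $y_{\rm pad}$ have a length that will be chosen later. Let $X_{ij}^1$ be the first coordinate of $X_{ij}$, and let $\beta_{ij}$ be the last coordinate of $w_{ij}$. Put $\beta_{1,0}=1$ and $\beta_{i,0}=z_{i-1}/(2\ell)$ for $i\ge2$. Define
\begin{equation}\label{eq:hbar}
\begin{aligned}
\bar h(x,y)={}&-2R\zeta+\frac12\chi\eta-\frac\sigma2\bigl(\eta^2+\norm{y_{\rm pad}}^2\bigr)-\sum_{i=1}^M\Bigl(u_i\beta_{iT}+\frac{z_i^2}{2N}\Bigr)\\
&+\sum_{i=1}^M\sum_{j=1}^T\Bigl(K(0,w_{ij})+\ip{X_{ij}}{G(w_{ij})}-X_{ij}^1\beta_{i,j-1}\Bigr).
\end{aligned}
\end{equation}

\paragraph{The feasible sets.}
Let $\mathcal T=\{t=(t_0,t_1,\ldots,t_T)\in\R\times\R_+^T:\norm t\le R\}$. For $t\in\mathcal T$ and $\xi\in[0,2\ell]$, put
\[
B(t,\xi)=\Bigl(\frac{\norm t^2}{2R},\,t_0,\,\Gamma(t_1),\ldots,\Gamma(t_T),\,\min\{\xi,N\}\Bigr),\qquad\lambda(\xi)=\min\Bigl\{1,2-\frac\xi\ell\Bigr\}.
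\]
Let $P_i(t,\xi)$ be the primal point with
\[
z_1=\cdots=z_{i-1}=2\ell,\qquad z_i=\xi,\qquad(\zeta,\chi,X_{i1},\ldots,X_{iT},u_i)=\lambda(\xi)B(t,\xi),
\]
and with all other coordinates equal to zero. Finally, set
\[
\bX=\bigcup_{i=1}^MP_i(\mathcal T\times[0,2\ell]),\qquad\bY=\{y:\norm y\le36R\}.
\]
The set $\bX$ is compact and contains $P_1(0,0)=0$. Moreover, $P_i(t,2\ell)=P_{i+1}(0,0)$ for $i<M$.

\begin{remark}
The dual tolerance is too coarse to detect one unfinished stage, so the primal residual has to detect it. The term $-2R\zeta$ equals $-\norm t^2$ while $\xi\le\ell$, and it drives each $t_j$ upward once the previous stage has started it. The two positive parts in~\eqref{eq:K1} ensure that only the last coordinate of $w_{ij}$ can stop this motion. Reaching that coordinate takes about $n$ gradient evaluations. The spare parameter $t_0$ lets a projection attain any value of $\norm t$ without entering an undiscovered stage. The factor $\lambda(\xi)$ erases a finished batch, so that the next batch can reuse the dual radius.

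The zero-chain method is due to Carmon et al.~\cite{cdhs}, and resisting rotations go back to Nemirovski and Yudin~\cite{ny}. Dual quadratic chains between primal stages were introduced in~\cite{ltzj,zygkh}. Norm constraints that are inactive at nearly stationary points also appear in~\cite{zxs}, and concave dual padding appears in~\cite{pzl}.
\end{remark}

\section{First-order methods attaining the lower bounds}\label{sec:upper}
In this section $0<\epsilon\le LD$, and we use the notation
\[
\mu=\frac\epsilon{2D},\qquad\kappa=\frac L\mu\ge2,\qquad q_\mu=q+\frac\mu2\norm\cdot^2,\qquad\psi(x,y)=h(x,y)-q_\mu(y).
\]
A proximal evaluation of $q_\mu$ costs one proximal evaluation of $q$. Both methods take the primal step
\begin{equation}\label{eq:xstep}
x^{k+1}\in\prox_{\tau p}\bigl(x^k-\tau\nabla_xh(x^k,y^k)\bigr).
\end{equation}
After choosing $y^{k+1}$, both compute
\begin{equation}\label{eq:ex}
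e_x^{k+1}=\nabla_xh(x^{k+1},y^{k+1})-\nabla_xh(x^k,y^k)-(x^{k+1}-x^k)/\tau .
\end{equation}
By~\eqref{eq:prox}, this vector belongs to $\nabla_xh(x^{k+1},y^{k+1})+\partial p(x^{k+1})$.

\subsection{A multistep method under Assumption~\ref{ass:basic}}\label{sec:nested}
We use the following result of Ke, Mei, and Zhang~\cite[Theorem~1 and Remark~2]{kmz}. Consider a saddle problem with convex proximable terms whose coupling is $L_f$-smooth, $\mu_x$-strongly convex, and $\mu_y$-strongly concave on their domains, where $0<\mu_y\le\mu_x\le L_f$. Start from a feasible point at distance $\delta$ from the saddle point. Their Algorithm~1 then uses $O(L_f/\sqrt{\mu_x\mu_y})$ evaluations and returns a point at distance at most $\delta/8$, together with a KKT residual at that point of norm at most $\mu_x\delta/8$.

For $x\in\cX$, let $y_*(x)$ be the maximizer of $\psi(x,\cdot)$. Given $y\in\cY$, apply this result to $\min_{s\in\R}\max_w\{Ls^2/2+\psi(x,w)\}$, started at $(0,y)$, with $(L_f,\mu_x,\mu_y)=(2L,L,\mu)$. Using $O(\sqrt\kappa)$ evaluations of $\nabla h$ and $\prox_q$, we obtain a pair $(y^+,r)=\mathcal S(x,y)$ such that
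\begin{equation}\label{eq:inner}
r\in\nabla_yh(x,y^+)-\partial q_\mu(y^+),\qquad\max\Bigl\{\norm{y^+-y_*(x)},\frac{\norm r}L\Bigr\}\le\frac18\norm{y-y_*(x)}.
\end{equation}

\begin{algorithm}[H]
\caption{A multistep proximal descent-ascent method}\label{alg:nested}
\begin{algorithmic}[1]
\REQUIRE $(x^0,y^0)\in\cX\times\cY$, $L$, $D$, $\epsilon$, and $\tau=1/(8\kappa L)$.
\FOR{$k=0,1,\ldots$}
\STATE Compute $x^{k+1}$ by~\eqref{eq:xstep} and $(y^{k+1},r^{k+1})=\mathcal S(x^{k+1},y^k)$.
\STATE Compute $e_x^{k+1}$ by~\eqref{eq:ex} and $e_y^{k+1}=r^{k+1}+\mu y^{k+1}$.
\STATE If $\max\{\norm{e_x^{k+1}},\norm{e_y^{k+1}}\}\le\epsilon$, stop and output $(x^{k+1},y^{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The complexity of this method is as follows; the proof is in Subsection~\ref{sec:proof-nested}.

\begin{theorem}\label{thm:nested}
Suppose Assumption~\ref{ass:basic} holds and $0<\epsilon\le LD$. Then Algorithm~\ref{alg:nested} outputs an $\epsilon$-stationary point after at most $1+800L^2D(\Delta+3\epsilon D)/\epsilon^3$ iterations. Its total number of evaluations of $\nabla h$, $\prox_p$, and $\prox_q$ is $O(L^{5/2}D^{3/2}(\Delta+\epsilon D)\epsilon^{-7/2})$.
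\end{theorem}

\begin{remark}
Algorithm~\ref{alg:nested} is a warm-started form of multistep descent-ascent~\cite{nouiehed}, and its analysis is standard. We include it because Theorem~\ref{thm:lower}(i) shows that its complexity is optimal.
\end{remark}

\subsection{An extrapolated method under Assumption~\ref{ass:global}}\label{sec:extra}
Under Assumption~\ref{ass:global}, the inner solve can be replaced by one proximal gradient step. The dual gradient is taken at a point obtained by stretching the primal step by the factor $4\kappa+1$. This point need not belong to $\conv\cX$.

\begin{algorithm}[H]
\caption{An extrapolated proximal descent-ascent method}\label{alg:extra}
\begin{algorithmic}[1]
\REQUIRE $(x^0,y^0)\in\cX\times\cY$, $L$, $D$, $\epsilon$, $\theta=1/(4\kappa+1)$, and $\tau=\theta/(4L)$.
\FOR{$k=0,1,\ldots$}
\STATE Compute $x^{k+1}$ by~\eqref{eq:xstep} and set $\tilde x^k=x^k+(x^{k+1}-x^k)/\theta$.
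\STATE Compute $y^{k+1}=\prox_{q_\mu/(4L)}\bigl(y^k+\nabla_yh(\tilde x^k,y^k)/(4L)\bigr)$.
\STATE Compute $e_x^{k+1}$ by~\eqref{eq:ex} and
\[
e_y^{k+1}=\nabla_yh(x^{k+1},y^{k+1})-\nabla_yh(\tilde x^k,y^k)+4L(y^{k+1}-y^k)+\mu y^{k+1}.
\]
\STATE If $\max\{\norm{e_x^{k+1}},\norm{e_y^{k+1}}\}\le\epsilon$, stop and output $(x^{k+1},y^{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next theorem, proved in Subsection~\ref{sec:proof-extra}, matches Theorem~\ref{thm:lower}(ii).

\begin{theorem}\label{thm:extra}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:global} hold and $0<\epsilon\le LD$. Then Algorithm~\ref{alg:extra} outputs an $\epsilon$-stationary point after at most $1+2592L^2D(\Delta+\epsilon D)/\epsilon^3$ iterations. Each iteration uses at most three evaluations of $\nabla h$ and one evaluation of each proximal operator.
\end{theorem}

\begin{remark}
Extrapolating the primal variable before a dual step is the device of Chambolle and Pock~\cite{cp}, who stretch the step by a factor of at most two. Our analysis maintains a quadratic upper model of the dual objective, in the spirit of Nesterov's excessive gap technique~\cite{nesterov-gap}.
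\end{remark}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of the main result in Section~\ref{sec:lower}}\label{sec:proof-lower}
The proof of Theorem~\ref{thm:lower} rests on four lemmas. They hold for both choices of $K$ and for any length of the padding. The first lists all properties of $K$ that the two cases share.

\begin{lemma}\label{lem:stage}
Let $K$ be given by~\eqref{eq:K1} or~\eqref{eq:K2}. Then $K$ is continuously differentiable, $\nabla K(0,0)=0$, and the following hold for $s\ge0$.
\begin{enumerate}
\item $K(s,0)=0$, and $K(s,\cdot)$ is $\sigma$-strongly concave and $9N$-smooth.
\item $\partial_sK$ is $6$-Lipschitz in $(s,w)$, and $\nabla_wK$ is $6$-Lipschitz in $s$.
\item $\partial_sK(s,w)\le s+\beta_+/2$ for every $w$.
\item There is a vector $\omega$, independent of $s$, with $\norm\omega\le36$, $\nabla_wK(s,s\omega)=0$, and $\partial_sK(s,s\omega)\ge4s$.
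\item If $1\le l\le d$ and $w^{l-1}=w^l=\cdots=w^d=0$, then $\partial K(s,w)/\partial w^l=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both functions are continuously differentiable and positively homogeneous of degree two. Hence $\nabla K$ is positively homogeneous of degree one and vanishes at the origin. For~\eqref{eq:K2}, all claims are immediate with $\omega=18$. We now consider~\eqref{eq:K1}.

(i) Substitution gives $K(s,0)=0$. We have
\[
\frac n2\sum_{l=1}^n(v_l-v_{l-1})^2=\frac12(\beta-\alpha)^2+\frac n2\sum_{l=1}^n\Bigl(v_l-v_{l-1}-\frac{\beta-\alpha}n\Bigr)^2,
\]
and $r\mapsto\frac12(s+r)_+^2-\frac12r^2$ is concave. Taking $r=\beta-\alpha$ shows that $K(s,\cdot)+\sigma\norm\cdot^2/2$ is a sum of concave functions. The last four terms in~\eqref{eq:K1} are smooth in $w$ with constants $2$, $5/2$, $4n^2$, and $\sigma$. These add up to at most $9N$.

(ii) The function
\begin{equation}\label{eq:dsK}
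\partial_sK(s,w)=s+(s-\alpha+\beta)_+-2(s-\alpha+\beta/2)_+
\end{equation}
is Lipschitz with constant $1+\sqrt3+3<6$. Only the two positive parts make $\nabla_wK$ depend on $s$, and they give the constant $\sqrt2+\sqrt5<6$.

(iii) This follows from~\eqref{eq:dsK} and $(s-\alpha+\beta)_+\le(s-\alpha+\beta/2)_++\beta_+/2$.

(iv) Let $\omega$ maximize $K(1,\cdot)$. Since $\nabla_wK(1,0)=(1,0,\ldots,0)$, strong concavity gives $\norm\omega\le1/\sigma=36$. Next choose $w$ with $v_l=4+4l/n$ for $0\le l\le n$. Then $\alpha=4$, $\beta=8$, and $\norm w^2\le16+64+64=144$. Therefore
\[
K(1,\omega)\ge K(1,w)\ge\frac12+\frac{25}2-1-8-2=2 .
\]
Euler's identity and $\nabla_wK(1,\omega)=0$ give $\partial_sK(1,\omega)=2K(1,\omega)\ge4$. The claim now follows from the homogeneity of $\nabla K$.

(v) The derivative of the last two terms in~\eqref{eq:K1} involves only $w^l$ and its neighbors, all of which vanish. The positive parts contribute only when $l=n$. Their contribution is $(s-\alpha+\beta)_+-(s-\alpha+\beta/2)_+$, which vanishes at $\beta=0$.
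\end{proof}

We record some consequences for the lift. Lemma~\ref{lem:stage}(i) and (ii) give
\begin{equation}\label{eq:G}
G(0)=0,\qquad\norm{\nabla G_k(w)}\le\frac6{k+1}.
\end{equation}
Since $\sum_{k\ge1}(k+1)^{-2}<1$, the map $G$ is $6$-Lipschitz. The numbers $\Gamma_k(s)/(k+1)$ lie in $[0,1]$, add up to $s$, and vanish for $k\ge s+1$. In particular, $\norm{\Gamma(s)}^2\le(s+2)^2\min\{s,s^2\}$. Together with the Cauchy--Schwarz inequality and~\eqref{eq:G}, these facts yield
\begin{equation}\label{eq:Gamma}
s^2<\norm{\Gamma(s)}^2\le9Rs^2,\qquad|\widehat K(s,w)-K(0,w)|\le6s\norm w\qquad\forall\,0<s\le R .
\end{equation}
Since also $\Gamma(0)=0$, we obtain
\begin{equation}\label{eq:B}
\norm{B(t,\xi)}^2\le R^2/4+9R^3+N^2<\ell^2\qquad\forall\,t\in\mathcal T,\ \xi\in[0,2\ell].
\end{equation}

The second lemma verifies concavity, smoothness, and the bound on the initial gap.

\begin{lemma}\label{lem:regular}
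Let $\bar{\mathcal C}=\conv\bX$ in the case~\eqref{eq:K1}, and let $\bar{\mathcal C}$ be the whole primal space in the case~\eqref{eq:K2}. For all $x,x'\in\bar{\mathcal C}$ and all $y,y'$, the function $\bar h(x,\cdot)$ is $\sigma$-strongly concave, and
\begin{align*}
\norm{\nabla_x\bar h(x,y)-\nabla_x\bar h(x',y')}&\le9\bigl(\norm{x-x'}/N+\norm{y-y'}\bigr),\\
\norm{\nabla_y\bar h(x,y)-\nabla_y\bar h(x',y')}&\le9\bigl(\norm{x-x'}+N\norm{y-y'}\bigr).
\end{align*}
Moreover, $\max_{y\in\bY}\bar h(0,y)-\min_{x\in\bX}\max_{y\in\bY}\bar h(x,y)\le3\cdot10^6MR^2$.
\end{lemma}

\begin{proof}
If $x\in\conv\bX$, every $X_{ij}$ is a convex combination of $\Gamma(0),\ldots,\Gamma(R)$. Hence $K(0,\cdot)+\ip{X_{ij}}{G(\cdot)}$ is a convex combination of $K(0,\cdot),\ldots,K(R,\cdot)$. By Lemma~\ref{lem:stage}(i) and~\eqref{eq:hbar}, $\bar h(x,\cdot)$ is $\sigma$-strongly concave and $9N$-smooth. In the case~\eqref{eq:K2}, the map $G$ is linear, so the same holds for every $x$.

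Write $\bar h(x,y)=f(x)+\ip x{A(y)}+\bar h(0,y)$, where
\[
f(x)=\bar h(x,0)=-2R\zeta-\sum_{i=1}^M\Bigl(X_{i1}^1\beta_{i,0}+\frac{z_i^2}{2N}\Bigr).
\]
The Hessian of the quadratic $f$ has norm at most $1/N+1/(2\ell)\le2/N$. The map $A$ is the sum of a block diagonal map, with blocks $\eta/2$ and $G(w_{ij})$, and a linear map that places each $-\beta_{ij}$, $j\ge1$, in a separate coordinate. Thus $A$ is $7$-Lipschitz. The two gradient estimates follow.

Finally, $\bar h(0,\cdot)$ is concave, and its value and gradient vanish at $y=0$. Its maximum is therefore zero. For $x\in\bX$, one has $2R\zeta\le R^2$ and $\sum_iX_{i1}^1\beta_{i,0}\le2$. Hence
\[
\max_{y\in\bY}\bar h(x,y)\ge f(x)\ge-R^2-2-2M\ell^2/N=-R^2-2-2\cdot10^6MR^2,
\]
which proves the last claim.
\end{proof}

The third lemma shows that no approximately stationary point occurs before the last batch is finished.

\begin{lemma}\label{lem:barrier}
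There is no pair $(x,y)\in\bX\times\bY$ with $z_M<2\ell$ such that
\[
\dist(0,\nabla_x\bar h(x,y)+\cN_{\bX}(x))\le\frac1{32},\qquad\dist(0,\nabla_y\bar h(x,y)-\cN_{\bY}(y))\le\frac N{32}.
\]
\end{lemma}

\begin{proof}
Suppose that such a pair exists. By the definition of $\cN_{\bX}$ and the continuity of $\nabla\bar h$, we may replace $x$ by a nearby point of $\bX$ so that $z_M<2\ell$ and
\begin{equation}\label{eq:residuals}
\norm{\nabla_x\bar h(x,y)+\nu_x}\le\frac1{16},\qquad\norm{\nabla_y\bar h(x,y)-\nu_y}\le N
\end{equation}
for some $\nu_x\in\widehat\cN_{\bX}(x)$ and $\nu_y\in\cN_{\bY}(y)$. If a curve in $\bX$ starts at $x$ with one-sided velocity $\dot x$, then $\ip{\nu_x}{\dot x}\le0$. Thus the derivative of $\bar h(\cdot,y)$ along the curve satisfies
\begin{equation}\label{eq:curve}
\ip{\nabla_x\bar h(x,y)}{\dot x}\ge-\norm{\dot x}/16 .
\end{equation}

Since $z_M<2\ell$, we can write $x=P_i(t,\xi)$ with $\xi<2\ell$. Abbreviate $w_j=w_{ij}$ and $\beta_j=\beta_{ij}$, and note that $\beta_0=1$ on the range of $P_i$. Up to a term independent of $(t,\xi)$, the value $\bar h(P_i(t,\xi),y)$ equals $\lambda(\xi)E(t,\xi)-\xi^2/(2N)$, where
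\[
E(t,\xi)=-\norm t^2+\frac{t_0\eta}2+\sum_{j=1}^T\Bigl(\widehat K(t_j,w_j)-K(0,w_j)-2\min\{t_j,1\}\beta_{j-1}\Bigr)-\min\{\xi,N\}\beta_T .
\]
We contradict~\eqref{eq:curve} in each of three cases.

\emph{Case 1: $\xi\ge\ell$.} By~\eqref{eq:Gamma}, the Cauchy--Schwarz inequality, and $\norm y\le36R$,
\[
|E(t,\xi)|\le R^2+2+\bigl(\tfrac12+6+2+1\bigr)R\norm y\le345R^2 .
\]
Increase $\xi$ at unit rate. Since $\ell\ge N$, both $B$ and $E$ stay constant, and~\eqref{eq:B} gives $\norm{\dot x}\le\sqrt2$. The derivative along this curve is
\[
-\frac{E(t,\xi)}\ell-\frac\xi N\le\frac{345R^2}\ell-\frac\ell R=\Bigl(\frac{345}{20}-20\Bigr)\sqrt R\le-2,
\]
contrary to~\eqref{eq:curve}.

\emph{Case 2: $\xi<\ell$ and $\norm t=R$.} We first locate $y$. Let $\bar y$ have components $\bar\eta=18t_0$ and $\bar w_j=t_j\omega$ in batch $i$, and let all its other components be zero. By Lemma~\ref{lem:stage}(iv), $\bar y\in\bY$. The vector $\nabla_y\bar h(x,\bar y)$ vanishes outside batch $i$. Its $w_j$-component is the sum of $\nabla_w\widehat K(t_j,t_j\omega)$ and a vector of norm at most $2$ if $j<T$, or at most $N$ if $j=T$. The first summand is a convex combination of vectors $\nabla_wK(k,t_j\omega)$ with $|k-t_j|\le1$. By Lemma~\ref{lem:stage}(ii) and (iv), its norm is at most $6$. Hence $\norm{\nabla_y\bar h(x,\bar y)}\le8\sqrt T+N=9N$. Strong concavity, \eqref{eq:residuals}, and $\ip{\nu_y}{y-\bar y}\ge0$ now give
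\[
\sigma\norm{y-\bar y}^2\le\ip{\nabla_y\bar h(x,\bar y)-\nabla_y\bar h(x,y)}{y-\bar y}\le10N\norm{y-\bar y}.
\]
Thus $\norm{y-\bar y}\le360N$.

Consider the curve $r\mapsto P_i((1-r)t,\xi)$. Its velocity has $\zeta$-component $-R$, and $\Gamma$ has speed at most $R+1$. Hence $\norm{\dot x}\le R+(R+1)R\le3R^2$. The derivative along the curve is $-S$, where
\[
S=-2R^2+\frac{t_0\eta}2+\sum_{j\ge1:\,t_j>0}t_j\Bigl(\partial_s^-\widehat K(t_j,w_j)-2\beta_{j-1}\mathbf 1\{t_j\le1\}\Bigr).
\]
The left derivative $\partial_s^-\widehat K(t_j,w_j)$ is the mean of $\partial_sK(\cdot,w_j)$ over a unit interval containing $t_j$. By Lemma~\ref{lem:stage}(ii) and (iv), it is at least $4t_j-6-6\norm{w_j-\bar w_j}$. In addition,
\[
\frac{t_0\eta}2\ge4t_0^2-6|t_0|\,|\eta-\bar\eta|,\qquad\sum_{j=1}^Tt_j\le NR,\qquad\sum_{j=1}^T|\beta_{j-1}|\le1+N\norm y\le37NR .
\]
Combining these bounds and using $R=2500N$, we obtain
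\[
S\ge2R^2-6NR-6R\norm{y-\bar y}-74NR\ge2R^2-2240NR\ge R^2 .
\]
Thus $-S\le-R^2<-\norm{\dot x}/16$, contrary to~\eqref{eq:curve}.

\emph{Case 3: $\xi<\ell$ and $\norm t<R$.} We prove by induction that $\beta_j\ge1/2$ for $0\le j\le T$. This holds for $j=0$. Let $j\ge1$, suppose that $\beta_{j-1}\ge1/2$, and increase $t_j$ at unit rate. Then $\norm{\dot x}\le t_j/R+\lfloor t_j\rfloor+2\le t_j+3$. The right derivative of $\widehat K(\cdot,w_j)$ at $t_j$ is the mean of $\partial_sK(\cdot,w_j)$ over $[\lfloor t_j\rfloor,\lfloor t_j\rfloor+1]$. By Lemma~\ref{lem:stage}(iii), it is at most $t_j+1/2+(\beta_j)_+/2$. Hence~\eqref{eq:curve} implies
\[
-2t_j+t_j+\frac12+\frac{(\beta_j)_+}2-2\beta_{j-1}\mathbf 1\{t_j<1\}\ge-\frac{t_j+3}{16}.
\]
It follows that
\[
\frac{(\beta_j)_+}2\ge\frac{15t_j-11}{16}+\mathbf 1\{t_j<1\}\ge\frac14,
\]
which completes the induction. Now increase $\xi$ at unit rate. Then $\norm{\dot x}\le\sqrt2$, while the derivative along the curve is $-\beta_T\mathbf 1\{\xi<N\}-\xi/N\le-1/2$. This again contradicts~\eqref{eq:curve}.
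\end{proof}

To track the information available to a method, we arrange the coordinates into groups. Batch $i$ consists, in this order, of the groups
\[
X_{i1},\ w_{i1}^0,\ldots,w_{i1}^d,\quad X_{i2},\ w_{i2}^0,\ldots,w_{i2}^d,\quad\ldots,\quad X_{iT},\ w_{iT}^0,\ldots,w_{iT}^d,\quad(u_i,z_i).
\]
Listing the batches in increasing order gives groups $I_1,\ldots,I_Q$, where
\begin{equation}\label{eq:Q}
Q=M\bigl(T(d+2)+1\bigr)>Mn^4(d+1).
\end{equation}
A primal, dual, or joint vector has \emph{level at most $g$} if its coordinates in $I_{g+1},\ldots,I_Q$ vanish. No condition is placed on $\zeta,\chi,\eta$, or the padding. The last lemma shows that a gradient evaluation reveals at most one group and a projection reveals none.

\begin{lemma}\label{lem:chain}
Let $0\le g<Q$.
\begin{enumerate}
\item If $(x,y)$ has level at most $g$, then $\nabla\bar h(x,y)$ has level at most $g+1$.
\item If a primal vector $v$ has level at most $g$, then so does every point of $\bX$ nearest to $v$. The same is true of dual vectors and $\bY$.
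\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a group $I_{g'}$ with $g'\ge g+2$. At $(x,y)$, this group, its predecessor, and all later groups vanish.

If the group is $X_{ij}$, then $(i,j)\ne(1,1)$, $w_{ij}=0$, and $\beta_{i,j-1}=0$. Hence $\nabla_{X_{ij}}\bar h=G(0)=0$. If it is $(u_i,z_i)$, the partial derivatives are linear combinations of $\beta_{iT}$, $z_i$, and, for $i<M$, $X_{i+1,1}^1$. All of these vanish.

Finally, suppose that the group is $w_{ij}^l$. The coordinate $X_{i,j+1}^1$ or $u_i$ that multiplies $\beta_{ij}$ in~\eqref{eq:hbar} lies in a later group and vanishes. The partial derivative is therefore a linear combination of $\partial K(k,w_{ij})/\partial w^l$, $0\le k\le R$. For $l\ge1$, these vanish by Lemma~\ref{lem:stage}(v). For $l=0$, we have $X_{ij}=0$ and $w_{ij}=0$, so the derivative equals $\partial K(0,0)/\partial w^0=0$.

(ii) Projection onto $\bY$ multiplies a vector by a scalar, so only $\bX$ needs attention. Let $i$ be the batch containing $I_{g+1}$, and let $x=P_{i'}(t,\xi)$ be nearest to $v$. If $i'<i$, then $x$ has level at most $g$. Suppose that $i'\ge i$.

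Call $j\in\{1,\ldots,T\}$ \emph{hidden} if $X_{i'j}$ is not one of $I_1,\ldots,I_g$. When $i'>i$, every $j$ is hidden. Define $t'\in\mathcal T$ as follows. Set $t_j'=0$ for hidden $j$ and $t_j'=t_j$ for the other $j\ge1$. Then choose $t_0'$ so that $\norm{t'}=\norm t$ and $t_0'v_\chi\ge0$, where $v_\chi$ is the $\chi$-coordinate of $v$. Put $o=P_i(0,0)$ and $x'=P_i(t',0)$.

The vector $v$ vanishes on the hidden groups, on $(u_i,z_i)$, and on all later batches. Also $t_0v_\chi\le t_0'v_\chi$, because $|t_0|\le|t_0'|$. Hence
\begin{equation}\label{eq:proj1}
\ip v{x-o}\le\lambda(\xi)\ip v{x'-o}.
\end{equation}
For $\hat x\in\{x,x',o\}$, the vector $\hat x-o$ is orthogonal to $o$, and therefore
\begin{equation}\label{eq:proj2}
\norm{\hat x-v}^2=\norm{o-v}^2+\norm{\hat x-o}^2-2\ip v{\hat x-o}.
\end{equation}

Suppose that $i'>i$ or $\xi\ge\ell$. Then $\norm{x-o}\ge\ell>\norm{x'-o}$ by~\eqref{eq:B}. By~\eqref{eq:proj1}, \eqref{eq:proj2}, and $0\le\lambda(\xi)\le1$, the point $x'$ is strictly closer to $v$ than $x$ if $\ip v{x'-o}\ge0$, and $o$ is strictly closer otherwise. This is impossible, so $i'=i$ and $\xi<\ell$. Now $\lambda(\xi)=1$, and~\eqref{eq:proj1}, \eqref{eq:proj2}, and the minimality of $x$ give
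\[
0\ge\norm{x-o}^2-\norm{x'-o}^2=\xi^2+\min\{\xi,N\}^2+\sum_{j\text{ hidden}}\bigl(\norm{\Gamma(t_j)}^2-t_j^2\bigr).
\]
By~\eqref{eq:Gamma}, it follows that $\xi=0$ and $t_j=0$ for every hidden $j$. Thus $x$ has level at most $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use~\eqref{eq:K1} for part (i) and~\eqref{eq:K2} for part (ii), and set
\[
\rho=\frac{576\epsilon}L,\qquad n=\Bigl\lfloor\sqrt{\frac{LD}{10^8\epsilon}}\Bigr\rfloor,\qquad M=\Bigl\lfloor\frac\Delta{10^{10}\epsilon D}\Bigr\rfloor .
\]
By the restriction on $\epsilon$, each floor is at least one, and hence at least half of its argument. By~\eqref{eq:Q}, $Q>Mn^5$ in part (i) and $Q>Mn^4$ in part (ii). For a sufficiently small absolute constant $c$, the numbers of evaluations of $(h,\nabla h)$ allowed in the theorem are therefore at most $Q-1$. Let $d_0$ be the total number of coordinates outside the padding, and give each of $x_{\rm pad}$ and $y_{\rm pad}$ the length $d_0+J+Q$.

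\emph{Step 1: scaling.} For orthogonal matrices $U$ and $V$, consider the instance
\[
h(x,y)=\frac{L\rho^2}{18N}\,\bar h\Bigl(\frac N\rho Ux,\frac1\rho Vy\Bigr),\qquad\cX=\frac\rho NU^{\top}\bX,\qquad\cY=\rho\bY,
\]
where $p$ and $q$ are the indicator functions of $\cX$ and $\cY$. Since $L\rho/18=32\epsilon$, the gradients at corresponding points satisfy
\begin{equation}\label{eq:scaled}
\nabla_xh=32\epsilon\,U^{\top}\nabla_x\bar h,\qquad\nabla_yh=\frac{32\epsilon}N\,V^{\top}\nabla_y\bar h .
\end{equation}
On the primal set specified in Lemma~\ref{lem:regular}, $h$ is concave in $y$, and each of these gradients changes by at most $\frac L2(\norm{x-x'}+\norm{y-y'})$ between $(x,y)$ and $(x',y')$. Hence $h$ is $L$-smooth there. The radius of $\cY$ is $36R\rho\le10^8N\epsilon/L\le D$. The initial gap is at most
\[
\frac{32\epsilon\rho}N\cdot3\cdot10^6MR^2=2.4\cdot10^{11}M\epsilon R\rho\le10^{10}M\epsilon D\le\Delta .
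\]
Thus Assumption~\ref{ass:basic} holds. In part (ii), $h$ is quadratic and Assumption~\ref{ass:global} holds as well. By~\eqref{eq:scaled} and Lemma~\ref{lem:barrier}, a pair $(x,y)$ is not $\epsilon$-stationary if $Ux$ has level at most $Q-1$, because then $z_M=0$.

\emph{Step 2: choice of the rotations.} Fix a deterministic method, and follow it for as long as it makes at most $Q-1$ evaluations of $(h,\nabla h)$ and at most $J$ proximal evaluations. At a given time, let $g$ be the number of evaluations of $(h,\nabla h)$ made so far. Let $S_x$ and $S_y$ be the spans of all primal and all dual vectors that have occurred in queries or answers. We maintain $U$ and $V$ so that all past answers are correct for the corresponding instance, and all vectors in $US_x$ and $VS_y$ have level at most $g$. Initially any $U$ and $V$ will do.

In the rotated coordinates, the padding part of each returned primal or dual vector is a multiple of the corresponding padding part of its query. Hence $S_x$ and $S_y$ have dimension at most $d_0+J+Q-1$. The subspaces of primal vectors and of dual vectors of level at most $g$ have larger dimension, because they contain the padding. Given the next query, we can therefore choose orthogonal matrices $U'$ and $V'$ that agree with $U$ and $V$ on $S_x$ and $S_y$ and that send the query to a vector of level at most $g$. To obtain $U'$, map the component of the primal query orthogonal to $S_x$ to a vector of the same norm that has level at most $g$ and is orthogonal to $US_x$, and then extend this isometry. The matrix $V'$ is obtained in the same way.

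This replacement preserves all past answers. Indeed, a past query has the same rotated coordinates as before, so its value and its rotated answer are unchanged. Rotating back gives the same answer, since $U'^{\top}U$ and $V'^{\top}V$ are the identity on $S_x$ and $S_y$. We answer the new query using $U'$ and $V'$. By Lemma~\ref{lem:chain}, the invariant holds again, with $g$ increased by one exactly when $(h,\nabla h)$ was evaluated.

If the method attempts to exceed either budget, the current instance proves the claim. If it outputs $(x,y)$ within the budgets, we make one more replacement, so that $Ux$ has level at most $g\le Q-1$. On the resulting instance the method receives the same answers and returns the same pair. By Step~1, this pair is not $\epsilon$-stationary.
\end{proof}

\subsection{Proof of the main result in Subsection~\ref{sec:nested}}\label{sec:proof-nested}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
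By~\eqref{eq:inner}, $e_y^{k+1}\in\nabla_yh(x^{k+1},y^{k+1})-\partial q(y^{k+1})$. Together with~\eqref{eq:ex}, this shows that any output is $\epsilon$-stationary. Put
\[
a_k=\kappa\norm{x^{k+1}-x^k},\qquad b_k=\norm{y^k-y_*(x^k)},\qquad\phi(x)=\max_w\psi(x,w),
\]
and let $\hat y=y_*(x^{k+1})$. The vector $\nabla_yh(x^k,\hat y)-\nabla_yh(x^{k+1},\hat y)$ is a supergradient of the $\mu$-strongly concave function $\psi(x^k,\cdot)$ at $\hat y$. Hence $\norm{\hat y-y_*(x^k)}\le a_k$ and $\norm{y^k-\hat y}\le a_k+b_k$. By~\eqref{eq:inner},
\begin{equation}\label{eq:track}
b_{k+1}\le\frac{a_k+b_k}8,\qquad\norm{r^{k+1}}\le\frac{L(a_k+b_k)}8,\qquad\norm{y^{k+1}-y^k}\le\frac{9(a_k+b_k)}8 .
\end{equation}
Using~\eqref{eq:ex}, $\kappa\ge2$, and $\mu D=\epsilon/2$, we obtain
\[
\norm{e_x^{k+1}}\le L\Bigl(\frac{a_k}2+\frac{9(a_k+b_k)}8+8a_k\Bigr)\le10L\sqrt{a_k^2+b_k^2},\qquad\norm{e_y^{k+1}}\le\frac{L(a_k+b_k)}8+\frac\epsilon2 .
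\]
Consequently, $a_k^2+b_k^2>\epsilon^2/(100L^2)$ at every iteration at which the method does not stop.

By smoothness on $\conv\cX\times\cY$ and $\psi(x^k,\hat y)\le\phi(x^k)$,
\begin{align*}
\phi(x^{k+1})=\psi(x^{k+1},\hat y)&\le\phi(x^k)+\ip{\nabla_xh(x^k,y^k)}{x^{k+1}-x^k}+L(a_k+b_k)\frac{a_k}\kappa+\frac{La_k^2}{2\kappa^2}\\
&\le\phi(x^k)+\ip{\nabla_xh(x^k,y^k)}{x^{k+1}-x^k}+\mu\Bigl(2a_k^2+\frac{b_k^2}2\Bigr).
\end{align*}
Add the inequality in~\eqref{eq:prox}, whose quadratic term equals $4\mu a_k^2$. By~\eqref{eq:track}, $b_{k+1}^2\le(a_k^2+b_k^2)/32$. Hence $\Psi_k=\phi(x^k)+p(x^k)+\mu b_k^2$ satisfies
\[
\Psi_{k+1}-\Psi_k\le\mu\Bigl(-2a_k^2-\frac{b_k^2}2+\frac{a_k^2+b_k^2}{32}\Bigr)\le-\frac\mu4(a_k^2+b_k^2).
\]
Moreover, $\Psi_0\le\max_yH(x^0,y)+4\mu D^2$ and $\Psi_k\ge H^*-\mu D^2/2$, so the total decrease is at most $\Delta+3\epsilon D$. The number of iterations at which the method does not stop is therefore at most $400L^2(\Delta+3\epsilon D)/(\mu\epsilon^2)$. This gives the stated iteration bound. Each iteration uses $O(\sqrt{LD/\epsilon})$ evaluations, and the evaluation bound follows.
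\end{proof}

\subsection{Proof of the main result in Subsection~\ref{sec:extra}}\label{sec:proof-extra}
The analysis of Algorithm~\ref{alg:extra} is based on the function
\[
W(x,y)=\max_{w\in\cY}\Bigl\{\psi(x,w)+\frac\mu2\norm{w-y}^2\Bigr\}.
\]

\begin{lemma}\label{lem:descent}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:global} hold. For an iteration $k$ of Algorithm~\ref{alg:extra}, put $a=\norm{\tilde x^k-x^k}$ and $b=\norm{y^{k+1}-y^k}$. Then
\[
W(x^{k+1},y^{k+1})+p(x^{k+1})\le W(x^k,y^k)+p(x^k)-\frac{L\theta}2(a^2+b^2).
\]
\end{lemma}

\begin{proof}
Write $x,y,\tilde x,x^+,y^+$ for $x^k,y^k,\tilde x^k,x^{k+1},y^{k+1}$, and fix $w\in\cY$. The point $y^+$ maximizes the $(4L+\mu)$-strongly concave function
\[
h(\tilde x,y)+\ip{\nabla_yh(\tilde x,y)}{\cdot-y}-q_\mu(\cdot)-2L\norm{\cdot-y}^2 .
\]
By Assumption~\ref{ass:global}, the sum of the first two terms is at least $h(\tilde x,w)$ at $w$, and at most $h(\tilde x,y^+)+Lb^2/2$ at $y^+$. Hence
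\begin{equation}\label{eq:three}
\psi(\tilde x,w)+\frac{4L+\mu}2\norm{w-y^+}^2\le\psi(\tilde x,y^+)+2L\norm{w-y}^2-\frac{3L}2b^2 .
\end{equation}
Since $x^+=(1-\theta)x+\theta\tilde x$ and $h(\cdot,w)+L\norm\cdot^2/2$ is convex,
\begin{equation}\label{eq:weak}
\psi(x^+,w)\le(1-\theta)\psi(x,w)+\theta\psi(\tilde x,w)+\frac{L\theta}2a^2 .
\end{equation}
Smoothness and $ab\le(a^2+b^2)/2$ also give
\begin{equation}\label{eq:upper}
\psi(\tilde x,y^+)\le\psi(x,y^+)+\ip{\nabla_xh(x,y)}{\tilde x-x}+La^2+\frac L2b^2 .
\end{equation}
Multiply~\eqref{eq:three} and~\eqref{eq:upper} by $\theta$, and add them to~\eqref{eq:weak}. Using $\theta(4L+\mu)=\mu$ and $4L\theta=(1-\theta)\mu$, we obtain
\begin{align*}
\psi(x^+,w)+\frac\mu2\norm{w-y^+}^2\le{}&(1-\theta)\Bigl(\psi(x,w)+\frac\mu2\norm{w-y}^2\Bigr)+\theta\psi(x,y^+)\\
&+\ip{\nabla_xh(x,y)}{x^+-x}+L\theta\Bigl(\frac32a^2-b^2\Bigr).
\end{align*}
The first two terms on the right add up to at most $W(x,y)$. Maximize over $w$, and add the inequality in~\eqref{eq:prox}, whose quadratic term equals $2L\theta a^2$. The claim follows.
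\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extra}]
The optimality condition in step~3 gives $e_y^{k+1}\in\nabla_yh(x^{k+1},y^{k+1})-\partial q(y^{k+1})$. Together with~\eqref{eq:ex}, this shows that any output is $\epsilon$-stationary. With $a$ and $b$ as in Lemma~\ref{lem:descent}, smoothness yields
\[
\norm{e_x^{k+1}}\le L(5a+b),\qquad\norm{e_y^{k+1}}\le L(a+5b)+\epsilon/2 .
\]
Both norms are thus at most $6L\sqrt{a^2+b^2}+\epsilon/2$. If the method does not stop at iteration $k$, then $a^2+b^2>\epsilon^2/(144L^2)$. By Lemma~\ref{lem:descent}, $W+p$ then decreases by at least $\theta\epsilon^2/(288L)$.

For $w,y\in\cY$, one has $-D^2\le\norm{w-y}^2-\norm w^2\le3D^2$. Hence
\[
-\frac12\mu D^2\le W(x,y)+p(x)-\max_wH(x,w)\le\frac32\mu D^2\qquad\forall\,(x,y)\in\cX\times\cY .
\]
The total decrease of $W+p$ is therefore at most $\Delta+\epsilon D$. Since $1/\theta=1+8LD/\epsilon\le9LD/\epsilon$, there are at most $2592L^2D(\Delta+\epsilon D)/\epsilon^3$ iterations at which the method does not stop. The evaluation counts per iteration can be read from steps~2--4.
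\end{proof}

\begin{thebibliography}{99}\small

\bibitem{abs} H.~Attouch, J.~Bolte, and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods. \emph{Math. Program.}, 137:91--129, 2013.

\bibitem{bw} A.~B\"ohm and S.~J. Wright. Variable smoothing for weakly convex composite functions. \emph{J. Optim. Theory Appl.}, 188:628--649, 2021.

\bibitem{cdhs} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem{cp} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40:120--145, 2011.

\bibitem{czxl} Z.~Chen, Y.~Zhou, T.~Xu, and Y.~Liang. Proximal gradient descent-ascent: variable convergence under K{\L} geometry. In \emph{ICLR}, 2021. arXiv:2102.04653.

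\bibitem{ct} E.~Cohen and M.~Teboulle. Alternating and parallel proximal gradient methods for nonsmooth, nonconvex minimax: a unified convergence analysis. \emph{Math. Oper. Res.}, 50, 2025.

\bibitem{kmz} S.~Ke, S.~Mei, and J.~Zhang. Efficient parameter-free first-order methods for nonsmooth composite minimax optimization. arXiv:2609.25752, 2026.

\bibitem{kong} W.~Kong and R.~D.~C. Monteiro. An accelerated inexact proximal point method for solving nonconvex-concave min-max problems. \emph{SIAM J. Optim.}, 31:2558--2585, 2021.

\bibitem{lanckriet} G.~R.~G. Lanckriet, N.~Cristianini, P.~Bartlett, L.~El~Ghaoui, and M.~I. Jordan. Learning the kernel matrix with semidefinite programming. \emph{J. Mach. Learn. Res.}, 5:27--72, 2004.

\bibitem{ltzj} H.~Li, Y.~Tian, J.~Zhang, and A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. In \emph{NeurIPS}, 2021.

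\bibitem{lin} T.~Lin, C.~Jin, and M.~I. Jordan. Near-optimal algorithms for minimax optimization. In \emph{COLT}, 2020.

\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{nesterov-gap} Yu.~Nesterov. Excessive gap technique in nonsmooth convex minimization. \emph{SIAM J. Optim.}, 16:235--249, 2005.

\bibitem{nesterov-smooth} Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103:127--152, 2005.

\bibitem{nouiehed} M.~Nouiehed, M.~Sanjabi, T.~Huang, J.~D. Lee, and M.~Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. In \emph{NeurIPS}, 2019.

\bibitem{ostrovskii} D.~M. Ostrovskii, A.~Lowy, and M.~Razaviyayn. Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems. \emph{SIAM J. Optim.}, 31:2508--2538, 2021.

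\bibitem{pzl} S.~Pan, T.~Zheng, and J.~Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, version of December 2026.

\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{wgy} Q.~Wu, Z.~Gu, and J.~Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

\bibitem{zxs} M.~Zhang, Z.~Xu, and A.~M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973, 2026.

\bibitem{zygkh} S.~Zhang, J.~Yang, C.~Guzm\'an, N.~Kiyavash, and N.~He. The complexity of nonconvex-strongly-concave minimax optimization. In \emph{UAI}, 2021.

\end{thebibliography}
\end{document}
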